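# A subquadratic representation theorem for convex nonparametric least squares with two regressors

Claude

*Autonomous unpublished manuscript*

**Summary** The standard quadratic program for convex nonparametric least squares imposes concavity through $n(n-1)$ Afriat inequalities. We ask whether so many are needed when there are two regressors and the observations may lie anywhere. We show that, for any $n$ distinct points in the plane and any $\eta>0$, the Afriat system is equivalent to a linear system with $O(n^{5/3+\eta})$ variables and constraints. This system depends on the regressors only and preserves every feasible set of intercepts and slopes. If no three points are collinear, there is also an equivalent system with $O(n^{1.8})$ nonzero coefficients in total. Linear size, which suffices for one regressor, is unattainable: some planar designs require at least a constant times $n\log n$ inequalities. The results concern the size of exact formulations; no faster algorithm is claimed.

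**Keywords:** *Afriat inequalities*, *Concavity*, *Crossing families*, *Extended formulations*, *Nonparametric regression*, *Quadratic programming*.

## 1. INTRODUCTION

Convex nonparametric least squares (CNLS), which goes back to Hildreth (1954), fits an increasing and concave function without a prescribed functional form. Kuosmanen (2008) showed that the multiple regression problem is a finite quadratic programming (QP) problem. Each observation receives its own hyperplane, and the inequalities of Afriat (1967) compare every hyperplane with every other observation. With one regressor it suffices to sort the data and compare neighbours. Kuosmanen stresses that sorting is unavailable for vectors of regressors. Does the loss of sorting really force a quadratic number of constraints as soon as a second regressor is added?

Previous research has mostly sought ways to work around the constraints. Lee et al. (2013) generate violated inequalities as they are needed, and Mazumder et al. (2019) develop a first-order method for the full program. Senapati and Blanchet (2026) keep only nearest-neighbour constraints in a regularized version of the estimator, and show that this relaxation preserves risk bounds for uniformly distributed regressors. In numerical analysis, Carlier et al. (2001) give the minimal description of concavity in terms of function values alone. Mirebeau (2016) shows that this description has order $n^2$ inequalities on a planar grid, and builds smaller systems adapted to the solution. These papers do not provide a single subquadratic system that is exact for all responses and all planar designs.

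Three obstacles stand in the way of such a system:

(1) inequalities between distant observations cannot simply be omitted;

(2) the spacings between observations may differ by arbitrarily many orders of magnitude; and

(3) the order in which observations appear depends on the point from which they are viewed.

This paper removes all three. Firstly, we show that groups of Afriat inequalities whose line segments cross can share one set of constraints. Secondly, we construct weights that make the sharing exact whatever the spacings. Thirdly, we prove that every planar design in general position can be covered economically by such groups; a limit argument then handles the remaining designs.

Two ideas are borrowed. Letting separate groups of facets share inequalities is the device by which Shitov (2014) and Kwan et al. (2022) obtain small descriptions of polygons and of certain low-dimensional polytopes. The recursive use of almost ordered point sets comes from Pach et al. (2021), who build on Aronov et al. (1994) to find one large family of pairwise crossing segments. Here the polyhedron has dimension $3n$, all pairs of points must be covered, and the crossings must be quantitative.

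Section 2 states the main theorem. Section 3 describes the shared constraints, and Section 4 shows how to organize a design so that they apply. Section 5 gives a lower bound, and Section 6 concludes. Proofs are collected in Appendix A.

## 2. THE REPRESENTATION THEOREM

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^2$ be distinct design points with responses $y_1,\dots,y_n$. Write

$$\ell_i(\mathbf x)=\alpha_i+\boldsymbol\beta_i'\mathbf x,\qquad \phi_i=\ell_i(\mathbf x_i),\qquad S_{hi}=\ell_h(\mathbf x_i)-\phi_i .$$

We call $\mathbf S=\mathbf S(\boldsymbol\alpha,\boldsymbol\beta)$ the *slack matrix*. The Afriat inequalities say that $\mathbf S\ge\mathbf 0$ entry by entry, and the program of Kuosmanen (2008) is

$$\min_{\boldsymbol\alpha,\boldsymbol\beta}\ \sum_{i=1}^n(y_i-\phi_i)^2\quad s.t.\quad \mathbf S(\boldsymbol\alpha,\boldsymbol\beta)\ge\mathbf 0,\quad \boldsymbol\beta_i\ge\mathbf 0\ \ \forall i. \tag{2.1}$$

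THEOREM 2.1. For every $\eta>0$ there is a constant $C_\eta$ with the following property. For any $n$ distinct points in $\mathbb R^2$ there are $R\le C_\eta n^{5/3+\eta}$ nonnegative $n\times n$ matrices $\mathbf M_1,\dots,\mathbf M_R$ such that $(\boldsymbol\alpha,\boldsymbol\beta)$ satisfies the Afriat inequalities if and only if

$$\mathbf S(\boldsymbol\alpha,\boldsymbol\beta)=\sum_{e=1}^R z_e\mathbf M_e\quad\text{for some } z_1,\dots,z_R\ge0. \tag{2.2}$$

The usual formulation is the case of (2.2) in which each $\mathbf M_e$ has a single nonzero entry. The theorem says that far fewer building blocks suffice. The constant does not depend on the spacing of the points or on the precision with which they are recorded.

COROLLARY 2.1. For distinct planar design points, problem (2.1) is equivalent to a QP with $O(n^{5/3+\eta})$ variables, equations and inequalities. Its constraints do not depend on the responses, and it has the same feasible and optimal $(\boldsymbol\alpha,\boldsymbol\beta)$. The same holds with three regressors under constant returns to scale ($\alpha_i=0$), provided the input vectors are nonnegative, nonzero and pairwise nonproportional.

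Since all hyperplanes are preserved, so are the representor functions $\min_i\ell_i$ and the substitution rates derived from them. The objective plays no part, and the reformulation applies equally to quantile, penalized and sign-constrained versions of CNLS. Repeated design points can be merged beforehand, with weights in the objective, without changing the fitted values.

## 3. QUADRATIC PROGRAMMING FORMULATION

In this section and the next, assume that no three design points are collinear. Rotate the plane so that their horizontal coordinates differ.

A *block* $(A,\Delta,B,\Delta')$ consists of two closed triangles and nonempty sets of design points $A\subset\operatorname{int}\Delta$ and $B\subset\operatorname{int}\Delta'$. We require that $\Delta$ lies to the left of $\Delta'$, at a horizontal distance at least as large as the smaller of their two widths. To exclude ties, no vertex may lie on a line through two design points.

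The block stands for the inequalities $S_{hi}\ge0$ with $\mathbf x_h\in A$ (its *rows*) and $\mathbf x_i\in B$ (its *columns*). Its *pairs* are the elements of $A\times B$, and its *size* is $|A|+|B|$. A *sub-block* is a block whose point sets and triangles are contained in the given ones. Blocks with their rows on the right are defined by reflection.

Consider $P$ blocks of size at most $N$. List the rows of block $j$ as $h(j,p)$ and its columns as $i(j,q)$ for $p,q=1,\dots,N$, with repetitions as needed. Put $\mathbf x_{jq}=\mathbf x_{i(j,q)}$. Introduce as auxiliary variables affine functions $c_j,\bar f_j,f_{jp}$ and scalars $\psi_{jq}$. Given fixed weights $\gamma_{jq}>0$, impose

$$f_{jp}\le\bar f_j\quad\text{and}\quad c_j+f_{jp}\le\ell_{h(j,p)}\quad\text{at the vertices of }\Delta_j'\qquad\forall j,p; \tag{3.1}$$

$$c_j(\mathbf x_{jq})+\psi_{jq}-\phi_{i(j,q)}\ \ge\ \gamma_{jq}\sum_{j'\ne j}\frac{\bar f_{j'}(\mathbf x_{j'q})-\psi_{j'q}}{\gamma_{j'q}}\qquad\forall j,q; \tag{3.2}$$

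$$\sum_{j=1}^P\frac{f_{jp}(\mathbf x_{jq})-\psi_{jq}}{\gamma_{jq}}\ \ge\ 0\qquad\forall p,q. \tag{3.3}$$

These are $N^2+7PN$ inequalities in place of up to $PN^2$. They always imply the Afriat inequalities of all the blocks, because

$$S_{h(j,p),i(j,q)}\ge c_j(\mathbf x_{jq})+f_{jp}(\mathbf x_{jq})-\phi_{i(j,q)}\ge\gamma_{jq}\sum_{j'}\frac{f_{j'p}(\mathbf x_{j'q})-\psi_{j'q}}{\gamma_{j'q}}\ge0. \tag{3.4}$$

The converse requires geometry. When the blocks cross one another, all but one of them turn out to be certified by a single separating plane $c_j$. The exceptional block can then use (3.3) by itself. The curvature that makes it exceptional creates slack in the other blocks, and this slack pays for the right-hand side of (3.2).

To make this precise, let

$$\lambda_{\mathbf{ab}}(\mathbf x)=\det(\mathbf b-\mathbf a,\ \mathbf x-\mathbf a).$$

If $\mathbf a$ lies to the left of $\mathbf b$, this affine function vanishes on the line $\mathbf{ab}$ and is positive above it. Fix $K=2\cdot48^2$. An *elementary pool* in a block $(A,\Delta,B,\Delta')$ is either a single sub-block, or a list of sub-blocks $(A_t,\Delta_t,B_t,\Delta_t')$ with the following two properties.

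**(P1) Crossing.** Let $t<t'$. Then $\lambda_{\mathbf{ab}}(\mathbf x)>0$ for $\mathbf a\in\Delta$, $\mathbf b\in\Delta'_t$, $\mathbf x\in\Delta'_{t'}$, and $\lambda_{\mathbf{ab}}(\mathbf x)<0$ for $\mathbf b\in\Delta'$, $\mathbf a\in\Delta_t$, $\mathbf x\in\Delta_{t'}$. Thus the right triangles ascend while the left triangles descend.

**(P2) A common coordinate.** There are functions $\rho>0$ and $\xi$ on $\Delta'$, with $\rho$ and $\rho\xi$ affine, and intervals $[\xi_t^-,\xi_t^+]\supset\xi(\Delta_t')$ of lengths $w_t>0$. The extended intervals $[\xi_t^-,\xi_t^++Kw_t]$ are pairwise disjoint. For each $(\mathbf a,\mathbf b)\in A_t\times B_t$ there is $\omega>0$ such that

$$|\lambda_{\mathbf{ab}}(\mathbf x)|\le24\,\omega\,\rho(\mathbf x)\,\big(\xi(\mathbf x)+\xi(\mathbf b)-2\xi_t^-\big)\qquad\text{for }\mathbf x\in\Delta'_t, \tag{3.5}$$

$$|\lambda_{\mathbf{ab}}(\mathbf x)|\ge\omega\,\rho(\mathbf x)\,|\xi(\mathbf x)-\xi(\mathbf b)|\qquad\text{for }\mathbf x\in\Delta'_{t'},\ t'\ne t. \tag{3.6}$$

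A *pool* in a block is obtained by starting from that block and repeatedly replacing a block by an elementary pool in it. Its members are therefore the leaves of a tree. Any nonempty subfamily of a pool is a pool. Replacing members of a pool by pools in them again gives a pool.

THEOREM 3.1. For every pool there are weights $\gamma_{jq}>0$, depending only on the pool and the listing of its columns, such that every $(\boldsymbol\alpha,\boldsymbol\beta)$ with $\mathbf S\ge\mathbf 0$ extends to a solution of (3.1)–(3.3).

## 4. COVERING A DESIGN BY POOLS

For a pool of $P$ blocks of size at most $N$, call $N^2+PN$ its *cost* and $PN^2$ its *area*.

THEOREM 4.1. Let $\eta>0$. For any $n$ points with no three collinear and distinct horizontal coordinates, the ordered pairs of distinct points can be covered by pools of total cost $O(n^{5/3+\eta})$ and total area $O(n^{2+\eta})$. The constants depend only on $\eta$.

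The proof measures how far a block is from being sortable, by counting the lines through two points on one side that meet the triangle on the other side. A block with few such lines splits into large pools. A block with many is first cut up by a geometric partition that makes such lines rare. Repeating the argument gives the exponents $7/4,\ 17/10,\ 37/22,\dots$, which decrease to $5/3$.

Each constraint in (3.3) is a long sum, so the quadratic size might seem merely to have moved from the number of constraints to their length. This can be avoided as well.

COROLLARY 4.1. If no three of the $n$ planar design points are collinear, the constraints of (2.1) are equivalent to a linear system with auxiliary variables that has $O(n^{1.8})$ nonzero coefficients in total.

## 5. A LOWER BOUND

With one regressor, $n-1$ inequalities describe all feasible fitted values. No linear bound holds for two regressors, even if the slopes are not required.

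THEOREM 5.1. For each $n\ge6$ there are $n$ distinct points in $\mathbb R^2$ with the following property. Consider any system of linear equations and inequalities, with any auxiliary variables, whose solution set projects onto

$$\{(f(\mathbf x_1),\dots,f(\mathbf x_n)):\ f\text{ increasing and concave on }\mathbb R^2\}. \tag{5.1}$$

It has at least $\tfrac12q(\ln q-1)$ inequalities, where $q=\lfloor n/3\rfloor$.

The bound applies to every least-squares QP whose constraints are chosen without looking at the responses and which always returns the CNLS fit. Indeed, a response vector equals its own fit exactly when it is feasible, so the feasible fitted values of such a QP must be (5.1).

## 6. CONCLUSIONS AND DISCUSSION

The impossibility of sorting does not make a quadratic number of constraints necessary with two regressors. For every design of distinct points, an exact formulation of size $O(n^{5/3+\eta})$ exists. A second regressor does carry a price, since some designs need at least a constant times $n\log n$ inequalities.

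We have not closed the gap between these bounds. The constants in the construction are very large and its coefficients may be badly scaled, so it is not proposed as a practical replacement for constraint generation. For designs with collinear triples, the matrices of Theorem 2.1 are obtained by a limit argument and not by a finite procedure. The proof uses the plane throughout, and apart from the homogeneous case in Corollary 2.1 we make no claim for more regressors.

## APPENDIX A: PROOFS

**Proof of Theorem 2.1:** Condition (2.2) clearly implies $\mathbf S\ge\mathbf 0$. For the converse we use Theorems 3.1 and 4.1, which are proved below.

Suppose first that no three points are collinear. Impose (3.1)–(3.3) for every pool of Theorem 4.1, with separate auxiliary variables. This gives $R\le C_\eta n^{5/3+\eta}$ homogeneous inequalities, which imply $\mathbf S\ge\mathbf 0$ by (3.4). By Farkas' lemma, each $S_{hi}$ is identically a nonnegative combination of their slacks $z_e$. The multipliers define the matrices $\mathbf M_e$. By Theorem 3.1, every Afriat solution then has the form (2.2).

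Now approximate an arbitrary design of distinct points by designs with no three collinear. Scale the matrices so that the entries of each sum to one. Pass to a subsequence along which their number is constant and they converge.

If $S_{hi}>0$ for all $h\ne i$, the same hyperplanes are feasible for all nearby designs. Their coefficients $z_e$ are bounded, since they add up to the total slack. Hence (2.2) holds in the limit. Finally, every solution is a limit of strict ones: adding to each $\ell_h$ the tangent plane of $-\epsilon\|\mathbf x\|^2$ at $\mathbf x_h$ raises $S_{hi}$ by $\epsilon\|\mathbf x_h-\mathbf x_i\|^2$. The cone generated by the $\mathbf M_e$ is closed, which completes the proof. □

**Proof of Corollary 2.1:** Replace $\mathbf S\ge\mathbf 0$ by (2.2). Its equations are homogeneous in $3n+R$ unknowns, so at most $3n+R$ of them need be kept. Under constant returns to scale, divide $\boldsymbol\beta_i'\mathbf x_i\le\boldsymbol\beta_h'\mathbf x_i$ by the sum of the coordinates of $\mathbf x_i$. The result is the Afriat system for distinct points in the plane on which the coordinates sum to one. □

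The proof of Theorem 3.1 needs two lemmas. The first supplies the weights. If $\lambda$ is a positive multiple of $\lambda_{\mathbf{ab}}$ for a pair of block $j$, we call it a *line of block $j$*. Let $\bar\lambda$ be the affine function that equals $|\lambda|$ at the vertices of $\Delta_j'$. It is the least affine majorant of $|\lambda|$ on $\Delta_j'$.

LEMMA A.1. For any pool and any points $\mathbf z_j\in\Delta_j'$, there are $\gamma_j>0$ such that

$$\frac{2\bar\lambda(\mathbf z_j)}{\gamma_j}\le\frac{|\lambda(\mathbf z_{j'})|}{\gamma_{j'}}\qquad\text{for every line }\lambda\text{ of block }j\text{ and every }j'\ne j. \tag{A.1}$$

**Proof:** We use induction on the tree. There is nothing to do if the root is a leaf or has one child. Otherwise its children satisfy (P2). Number them $1,\dots,T$ in increasing order of their intervals, and put $G_{tt'}=\xi_{t'}^--\xi_t^+$ for $t<t'$. Then $G_{t,t+1}\ge Kw_t$.

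By induction, the leaves below each child $t$ have weights satisfying (A.1) among themselves. Scale these so that $\min_j\rho(\mathbf z_j)/\gamma_j=1$, and define

$$\mu_t(e)=\min_j\frac{\rho(\mathbf z_j)}{\gamma_j}\big(\xi(\mathbf z_j)-\xi_t^-+e\big),\qquad e\ge0,$$

where both minima run over the leaves below $t$. The function $\mu_t$ is increasing and concave, and $e\le\mu_t(e)\le w_t+e$.

Let $\lambda=\lambda_{\mathbf{ab}}$ be a line of a leaf $j$ below $t$, and let $e=\xi(\mathbf b)-\xi_t^-\in[0,w_t]$. Then

$$2\bar\lambda(\mathbf z_j)/\gamma_j\le48\,\omega\,\mu_t(e). \tag{A.2}$$

If $j$ attains the minimum in $\mu_t(e)$, this holds because the right side of (3.5) is affine. If another leaf attains it, apply (A.1) below $t$ and then (3.5).

For a leaf $j'$ below another child $t'$, (3.6) gives

$$\frac{|\lambda(\mathbf z_{j'})|}{\gamma_{j'}}\ge\begin{cases}\omega\,\mu_{t'}(G_{tt'})&\text{if }t'>t,\\ \omega\,(G_{t't}+e)&\text{if }t'<t.\end{cases}$$

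We shall multiply the weights below $t$ by a factor $g_t$. By (A.2) it suffices that, for all $t<t'$ and $e\in[0,w_{t'}]$,

$$\frac{48\,\mu_{t'}(e)}{g_{t'}}\le\frac{G_{tt'}+e}{g_t}\qquad\text{and}\qquad\frac{96\,w_t}{g_t}\le\frac{\mu_{t'}(G_{tt'})}{g_{t'}}. \tag{A.3}$$

Define

$$H_t(G)=\frac{G}{48\min\{\mu_t(G),2w_t\}},\qquad g_T=1,\qquad g_t=\min_{t'>t}g_{t'}H_{t'}(G_{tt'}).$$

By concavity, $H_t$ is nondecreasing, and $\mu_t(e)\le\min\{\mu_t(G),2w_t\}\max\{1,e/G\}$ for $e\le w_t$. This gives the first inequality in (A.3). Since $K=2\cdot48^2$, the second follows from

$$g_t\ge\frac{g_{t'}\,G_{t,t+1}}{48\,\mu_{t'}(G_{tt'})}\qquad(t<t'), \tag{A.4}$$

which we prove by downward induction on $t$. Let $s$ attain the minimum that defines $g_t$.

- If $t'=s$, then (A.4) is immediate.
- If $t'<s$, then $g_t=g_sH_s(G_{ts})\ge g_sH_s(G_{t's})\ge g_{t'}$. This suffices because $\mu_{t'}(G_{tt'})\ge G_{t,t+1}$.
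- If $t'>s$, then (A.4) for $s$ gives

$$g_t\ge\frac{g_sG_{ts}}{96\,w_s}\ge\frac K{96}\cdot\frac{g_{t'}G_{ts}}{48\,\mu_{t'}(G_{st'})}.$$

In the last case (A.4) follows from $K\ge96$, $G_{ts}\ge G_{t,t+1}$ and $G_{st'}\le G_{tt'}$. □

Say that an affine function $c$ *separates* block $j$ if $c\le\ell_h$ on $\Delta_j'$ for each of its rows, and $c(\mathbf x_i)\ge\phi_i$ for each of its columns.

LEMMA A.2. Let $\mathbf S\ge\mathbf 0$. In any pool, either every block can be separated, or there are a block $j_0$, a compact interval $I$ and a continuous, piecewise linear path of affine functions $F_\theta$, $\theta\in I$, with these properties.

(a) On each piece, $dF_\theta/d\theta=-\lambda_\theta$ for a line $\lambda_\theta$ of block $j_0$.

(b) $F_\theta(\mathbf x_i)\ge\phi_i$ for all columns of $j_0$, and each row of $j_0$ has $\ell_h\ge F_\theta$ on $\Delta'_{j_0}$ for some $\theta\in I$.

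(c) Every block $j\ne j_0$ is separated by some $c_j$ with $c_j(\mathbf x_i)-\phi_i\ge\int_I|\lambda_\theta(\mathbf x_i)|\,d\theta$ for all its columns.

**Proof:** *The path.* Let $u(\mathbf x)$ and $v(\mathbf x)$ be the horizontal and vertical coordinates. We may suppose that the line $u=0$ strictly separates the triangles of the root. Call an affine function a *majorant* if it is at least $\phi_i$ at every row and column point $\mathbf x_i$ of the pool. It *touches* the points at which equality holds.

For each real $\theta$ there is a majorant $F_\theta$ with vertical slope $-\theta$ that touches on both sides. It is given by the edge over $u=0$ of the upper hull of the points $(u(\mathbf x_i),\phi_i+\theta v(\mathbf x_i))$. It is unique, because the difference of two such majorants is an affine function of $u$ with a zero on each side.

For a given left point $\mathbf a$ and right point $\mathbf b$, the values of $\theta$ at which both are touched form a closed interval. On it, $F_\theta$ is affine in $\theta$, and its derivative is a negative multiple of $\lambda_{\mathbf{ab}}$. So the real line splits into finitely many pieces, each with a fixed touched pair $(\mathbf a_\theta,\mathbf b_\theta)$, and $F_\theta$ is continuous.

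Let $-\theta_h$ be the vertical slope of a row plane $\ell_h$. The function $\ell_h-F_{\theta_h}$ depends on $u$ only. It is nonpositive at $\mathbf x_h$. It is nonnegative at both touched points, and hence at $u=0$. Therefore

$$\ell_h\ge F_{\theta_h}\quad\text{wherever }u\ge0. \tag{A.5}$$

*Descent.* We descend the tree, carrying a node with triangles $\Delta,\Delta'$ and a nondegenerate compact interval $I$. Write $[\theta]_I$ for the point of $I$ nearest to $\theta$. We maintain two conditions:

- on the pieces within $I$, both $\mathbf a_\theta$ and $\mathbf b_\theta$ belong to leaves below the node;
- every row below the node satisfies $\ell_h\ge F_{[\theta_h]_I}$ on $\Delta'$.

By (A.5), both hold at the root if $I$ contains all the $\theta_h$.

Suppose that the node has children, numbered as in (P1). Let $d$ be an affine function with positive vertical slope. Property (P1) implies:

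(i) if $d$ vanishes somewhere in $\Delta$ and $d(\mathbf b)\le0\le d(\mathbf b')$ with $\mathbf b\in\Delta_t'$, $\mathbf b'\in\Delta'_{t'}$, then $t\le t'$;

(ii) if $d$ vanishes somewhere in $\Delta'$ and $d(\mathbf a)\le0\le d(\mathbf a')$ with $\mathbf a\in\Delta_s$, $\mathbf a'\in\Delta_{s'}$, then $s\ge s'$.

Let $s(\theta)$ and $t(\theta)$ be the children containing $\mathbf a_\theta$ and $\mathbf b_\theta$. For $\theta<\theta'$, the function $d=F_\theta-F_{\theta'}$ is nonpositive at $\mathbf a_\theta,\mathbf b_\theta$ and nonnegative at $\mathbf a_{\theta'},\mathbf b_{\theta'}$. It therefore vanishes in both $\Delta$ and $\Delta'$. By (i) and (ii), $t(\theta)$ is nondecreasing and $s(\theta)$ is nonincreasing.

Thus there is an interval $I'=[\theta_1,\theta_2]\subset I$, possibly a point, with $t<s$ before it and $t>s$ after it. On its interior, $t=s=t_0$ for a fixed child $t_0$.

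*Claim.* Let $h$ be a row below child $\tau$, and let $\theta_0\in I$ satisfy $\theta_0<[\theta_h]_I$. If $t>\tau$ or $s<\tau$ just to the right of $\theta_0$, then $\ell_h\ge F_{\theta_0}$ on $\Delta'_\tau$.

If $t>\tau$, this remains so on the rest of $I$. There $\lambda_\theta<0$ on $\Delta_\tau'$, so $F_\theta$ increases with $\theta$ on $\Delta_\tau'$, and the second maintained condition gives the claim.

If $s<\tau$, then $F_{\theta_0}$ touches some $\mathbf a\in\Delta_s$ and $\mathbf b\in\Delta'$. The function $d=F_{\theta_0}-\ell_h$ has positive vertical slope, and $d(\mathbf a)\le0$, $d(\mathbf b)\le0$, $d(\mathbf x_h)\ge0$. If $d$ were positive somewhere in $\Delta'$, it would also vanish in $\Delta'$, and (ii) would give $s\ge\tau$. This proves the claim.

The symmetric claim holds when $\theta_0>[\theta_h]_I$, provided $t<\tau$ or $s>\tau$ just to the left of $\theta_0$.

Whenever $t>s$, every $\tau$ satisfies $t>\tau$ or $s<\tau$. Applying the claim at $\theta_2$ and its counterpart at $\theta_1$ shows that $\ell_h\ge F_{[\theta_h]_{I'}}$ on $\Delta_\tau'$ for every child $\tau$ and every row below it. If $I'$ is a point, $F_{\theta_1}$ separates all leaves below the node, and we stop.

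Otherwise consider $\tau>t_0$. The claim at $\theta_1$, together with the inequality just proved, gives $\ell_h\ge F_{\theta_1}$ on $\Delta'_\tau$ for all rows below $\tau$. For its columns,

$$F_{\theta_1}(\mathbf x_i)-\phi_i\ge F_{\theta_1}(\mathbf x_i)-F_{\theta_2}(\mathbf x_i)=\int_{I'}|\lambda_\theta(\mathbf x_i)|\,d\theta .$$

For $\tau<t_0$ the same holds with the roles of $\theta_1$ and $\theta_2$ exchanged. We continue with child $t_0$ and interval $I'$.

If the descent stops, every block has been separated. If it reaches a leaf $j_0$, then (a)–(c) hold, because the intervals are nested. □

**Proof of Theorem 3.1:** For each $q$, take the weights $\gamma_{jq}$ from Lemma A.1 with $\mathbf z_j=\mathbf x_{jq}$. Apply Lemma A.2. For each block that it separates, use the separating function as $c_j$ and set $f_{jp}=\bar f_j=0$ and $\psi_{jq}=0$. If this accounts for all blocks, we are done.

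Otherwise let $F=F_{\min I}$ and $W=\int_I\bar\lambda_\theta\,d\theta$. By (a), $|F_\theta-F|\le W$ on $\Delta'_{j_0}$ for all $\theta\in I$. Let $f_{j_0p}$ be the function $F_\theta$ that (b) assigns to row $p$, and put

$$c_{j_0}=0,\qquad \bar f_{j_0}=F+W,\qquad \psi_{j_0q}=\min_pf_{j_0p}(\mathbf x_{j_0q}).$$

Then (3.1) and (3.3) hold, and so does (3.2) for $j=j_0$. For $j\ne j_0$, the right side of (3.2) is at most $2W(\mathbf x_{j_0q})\gamma_{jq}/\gamma_{j_0q}$. By (A.1) this is at most $\int_I|\lambda_\theta(\mathbf x_{jq})|\,d\theta$, so (c) gives (3.2). □

We turn to Theorem 4.1. The *class* of a block is the least power of two that is at least its size. Its *defect* is the number of lines through two points of $A$ that meet $\Delta'$, plus the number through two points of $B$ that meet $\Delta$.

We repeatedly use the following device. Design points interior to a convex polygon with $O(1)$ sides can be distributed among $O(1)$ admissible triangles inside it: move the vertices slightly inward to generic positions and triangulate.

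Put $k=\max\{16,\lceil\exp\sqrt{\ln n}\,\rceil\}$, and let $L$ denote a factor $O(\log^2n)$.

LEMMA A.3. Suppose that a block has size at most $N$ and defect at most $N^2/k^2$, where $N\ge k$. Its pairs can be partitioned into sub-blocks of size at most $4N/k$ such that

(a) their sizes sum to at most $LkN$;

(b) their defects sum to at most $L$ times the original defect;

(c) for each $\sigma$, those of class $\sigma$ can be arranged in at most $LN/\sigma$ elementary pools.

**Proof:** *Sorting.* Let $\mathbf o_1,\mathbf o_2,\mathbf o_3$ be the vertices of $\Delta$, and let $\pi_\nu(\mathbf a)$ be the barycentric coordinates of $\mathbf a\in\Delta$. On $\Delta'$ put $\rho_\nu(\mathbf x)=u(\mathbf x)-u(\mathbf o_\nu)$, and let $\xi_\nu(\mathbf x)$ be the slope of the line from $\mathbf o_\nu$ to $\mathbf x$. Both $\rho_\nu$ and $\rho_\nu\xi_\nu$ are affine, and

$$\lambda_{\mathbf{ab}}(\mathbf x)=\sum_{\nu=1}^3\pi_\nu(\mathbf a)\,\rho_\nu(\mathbf b)\,\rho_\nu(\mathbf x)\,\big(\xi_\nu(\mathbf x)-\xi_\nu(\mathbf b)\big). \tag{A.6}$$

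Rank $B$ by each $\xi_\nu$. Cut the three rankings at the same positions, spaced $\lceil N/k\rceil$ apart, into at most $k+1$ runs. Let $B_t$ consist of the points that fall in run $t$ in all three rankings, and let $B_0$ be the rest.

Two points can be ordered differently by two rankings only if their line meets $\Delta$. Hence the ranges of the three ranks, summed over $B$, total at most $2N^2/k^2$. Averaging over the offset of the cuts gives an offset with $|B_0|\le2N/k$.

For each $\nu$, choose disjoint closed intervals $J_{\nu t}$ with generic endpoints that contain the values of the respective runs in their interiors. Put

$$Q_t=\{\mathbf x\in\Delta':\ \xi_\nu(\mathbf x)\in J_{\nu t}\text{ for }\nu=1,2,3\}.$$

For $\mathbf b\in Q_t$ and $\mathbf x\in Q_{t'}$ with $t<t'$, all three differences in (A.6) are positive. So the polygons $Q_t$ ascend in the sense of (P1). In particular, a line through a point of $\Delta$ meets at most one of them. Construct $A_0$, the sets $A_s$ and their polygons in the same way, numbered from the top down.

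*Choosing a coordinate.* Cut each $J_{\nu t}$ into $2K$ equal pieces. The *anchor* of a piece is its lower end if it is among the lowest $K$ pieces, and its upper end otherwise. Split $B_t$ into $O(1)$ parts according to the three pieces in which a point falls. Fix $\mathbf b_0\in\Delta'$. On the polygon belonging to a part, let $d_\nu(\mathbf x)$ be the distance from $\xi_\nu(\mathbf x)$ to its anchor. Then

$$D_\nu(\mathbf x)=\rho_\nu(\mathbf b_0)\,\rho_\nu(\mathbf x)\,d_\nu(\mathbf x)$$

is affine and nonnegative there, and positive at the design points.

For $s,t\ge1$ and each part of $B_t$, assign the pair $(\mathbf a,\mathbf b)$ with $\mathbf a\in A_s$ to the first $\nu$ that maximizes $\pi_\nu(\mathbf a)D_\nu(\mathbf b)$. The pairs assigned to $\nu$ are described by two comparisons, each between a number $\pi_\nu/\pi_{\nu'}$ attached to $\mathbf a$ and a number $D_{\nu'}/D_\nu$ attached to $\mathbf b$.

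Sorting and repeated halving partitions the pairs that satisfy one such comparison into product sets, with each point in $O(\log n)$ products (Bentley, 1980). Doing this twice gives products with each point in at most $L$ of them. For each product, cut the right polygon down by the conditions

$$\pi_{\nu'}(\mathbf a)D_{\nu'}(\mathbf x)\le2\,\pi_\nu(\mathbf a)D_\nu(\mathbf x)\qquad\text{for all }\nu'\text{ and all rows }\mathbf a\text{ of the product}. \tag{A.7}$$

These amount to two half-planes, and they hold strictly at the columns. Triangulating both polygons gives $O(1)$ sub-blocks per product. The *type* of such a sub-block records $\nu$ and whether the $\nu$th anchor is a lower or an upper end. There are six types.

*Forming pools.* Fix a type and a value of $s-t$. Take at most one sub-block of that type from each corresponding $(s,t)$. This family satisfies (P1).

For (P2), take $\rho=\rho_\nu$ and $\omega=\pi_\nu(\mathbf a)\rho_\nu(\mathbf b)$. Take $\xi=\xi_\nu$ for lower anchors and $\xi=-\xi_\nu$ for upper anchors, and use the pieces, with the same sign, as intervals. Each extended interval stays within its own $\pm J_{\nu t}$, so they are disjoint. Inequality (3.6) holds because the terms of (A.6) have a common sign.

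For (3.5), put $\kappa_\nu=\rho_\nu/\rho_\nu(\mathbf b_0)$. The gap between $\Delta$ and $\Delta'$ is at least one of their widths. So either all the ratios $\rho_{\nu'}/\rho_\nu$, or all the $\kappa_\nu$, lie in $[1/2,2]$ on $\Delta'$. In both cases $\kappa_{\nu'}\le4\kappa_\nu$. By (A.6) and (A.7),

$$|\lambda_{\mathbf{ab}}(\mathbf x)|\le\sum_{\nu'}\pi_{\nu'}(\mathbf a)\big[\kappa_{\nu'}(\mathbf b)D_{\nu'}(\mathbf x)+\kappa_{\nu'}(\mathbf x)D_{\nu'}(\mathbf b)\big]\le24\,\omega\,\rho_\nu(\mathbf x)\big(d_\nu(\mathbf x)+d_\nu(\mathbf b)\big),$$

which is (3.5).

*Counting.* Cover the remaining pairs by $A_0\times B_t$, $A_s\times B_0$ and $A_0\times B_0$. Use $\Delta$ for $A_0$, $\Delta'$ for $B_0$, and triangulated polygons for the other sets. This adds $O(k)$ sub-blocks, each treated as a pool by itself.

All sub-blocks have size at most $4N/k$. For each $(s,t)$ their sizes sum to at most $LN/k$, which proves (a). Hence each $(s,t)$ has at most $LN/(k\sigma)$ sub-blocks of class $\sigma$. There are $O(k)$ choices of type and $s-t$, which proves (c).

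Finally, a line through two points of $A$ meets at most one $Q_t$. It therefore counts towards the defect of at most $L$ sub-blocks, and of none unless it meets $\Delta'$. The same applies to $B$, which proves (b). □

Below, $\lesssim$ means inequality up to a factor $n^{o(1)}$ that is uniform over designs.

LEMMA A.4. Let a block have size at most $N\le2n$, and let $1\le r\le N$ and $\sigma_0\ge k$. Its pairs can be partitioned into sub-blocks such that

(a) for each $\sigma$, those of class $\sigma$ form $\lesssim rN/\sigma$ pools in the block;

(b) the classes sum to $\lesssim rN+N^2/\sigma_0$, and their squares sum to $\lesssim N^2$;

(c) for $\sigma>\sigma_0$, there are $\lesssim N^2/(\sqrt r\,\sigma^2)$ sub-blocks of class $\sigma$.

**Proof:** We use the partition theorem of Matoušek (1992). For $3\le s<N'$, any $N'$ points in the plane with no three collinear can be split into groups of between $s$ and $2s$ points, each inside an open, possibly unbounded triangle, so that every line meets $O(\sqrt{N'/s})$ of the triangles.

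Apply this to $A$ and to $B$ with $s=\max\{3,\lceil N/r\rceil\}$, leaving a set of at most $s$ points whole. Intersect with the original triangles and triangulate. Pairing the groups gives $O(r^2)$ sub-blocks of size $O(N/r)$. There are $O(N^2/r)$ lines through two points of one group, so the total defect is $O(N^2/\sqrt r)$.

Now proceed in generations. Whenever a sub-block has class $\sigma>\sigma_0$ and defect at most $\sigma^2/k^2$, split it by Lemma A.3. Its children have class at most $8\sigma/k$, so there are $O(\sqrt{\log n})$ generations.

In each generation the total defect and the sum of squared classes grow by at most a factor $L$. Note that $k$ and $(\log n)^{O(\sqrt{\log n})}$ are both $n^{o(1)}$. Thus the squared classes of all sub-blocks ever produced sum to $\lesssim N^2$, and the final total defect is $\lesssim N^2/\sqrt r$.

A final sub-block of class $\sigma>\sigma_0$ has defect above $\sigma^2/k^2$, which gives (c). The classes of the blocks that were split sum to $\lesssim N^2/\sigma_0$, so Lemma A.3(a) gives (b).

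For (a), start with each initial sub-block as its own pool. We keep every pool within a single class, and track the sum of these classes over pools. Initially it is $O(rN)$.

Given a pool of class $\sigma$, keep its unsplit members as one pool. For each $\sigma'$, number the elementary pools of class $\sigma'$ inside each split member, and unite those with the same number. This gives at most $L\sigma/\sigma'$ pools of class $\sigma'$. The tracked sum therefore grows by a factor $O(L\log n)$ per generation, and ends at $\lesssim rN$. □

**Proof of Theorem 4.1:** Call $\tau\in(3/2,2]$ *attainable* if the pairs of every pool of $P$ blocks of size at most $N\le2n$ can be covered by pools with

$$\text{total cost}\lesssim PN+N^\tau P^{2-\tau},\qquad\text{total area}\lesssim PN^2 .$$

The pool itself shows that $\tau=2$ is attainable. It also meets both bounds for every $\tau$ when $P\ge N$.

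Suppose that $\tau$ is attainable and $P<N$. Apply Lemma A.4 to each of the $P$ blocks, with $1\le r\le N/P$ and $\sigma_0=k\sqrt{PN/r}$. For each class $\sigma$, number the resulting pools within each block and unite those with the same number. Their total area is $\lesssim PN^2$.

The pools of class at most $\sigma_0$ have total cost

$$\lesssim rN\sigma_0+P(rN+N^2/\sigma_0)\lesssim\sqrt r\,N^{3/2}P^{1/2}. \tag{A.8}$$

For $\sigma>\sigma_0$, put $m_\sigma=N^2/(\sqrt r\sigma^2)$. There are $\lesssim\min\{m_\sigma,rN/\sigma\}$ pools of class $\sigma$, with $\lesssim Pm_\sigma$ members altogether. Apply the attainability of $\tau$ to each of them. The total area remains $\lesssim PN^2$, and the linear cost terms are covered by (A.8). By Hölder's inequality, the other terms sum to

$$\lesssim\sigma^\tau\,\min\{m_\sigma,rN/\sigma\}^{\tau-1}\,(Pm_\sigma)^{2-\tau}. \tag{A.9}$$

The two arguments of the minimum agree at $\sigma=Nr^{-3/2}$. Below this value (A.9) is proportional to $\sigma^{2\tau-3}$, and above it to $\sigma^{\tau-2}$. So it is at most $r^{(5-3\tau)/2}N^\tau P^{2-\tau}$. There are $O(\log n)$ classes.

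Write $\tau=3/2+\delta$. The total cost is then

$$\lesssim N^{3/2}P^{1/2}\Big(r^{1/2}+r^{1/4-3\delta/2}(N/P)^\delta\Big).$$

Choose $r=(N/P)^{2\delta'}$ with $\delta'=2\delta/(1+6\delta)\le1/4$. Both terms in parentheses equal $(N/P)^{\delta'}$, so $3/2+\delta'$ is attainable.

Since $1/\delta'=3+1/(2\delta)$, iteration from $\delta=1/2$ converges to $1/6$. After a number of rounds depending only on $\eta$, we conclude that any single block can be covered at cost $O(n^{5/3+\eta})$ and area $O(n^{2+\eta})$.

It remains to treat a whole design. Divide the points into $q$ consecutive vertical slabs of positive width, each with at most $\lceil n/q\rceil$ points in its interior. Call two slabs *close* if their distance is less than the smaller width. A slab is close to at most one slab of at least its own width on each side. So there are at most $3q$ close pairs, counting each slab with itself.

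The pairs of points from two slabs that are not close are covered by $O(1)$ blocks and reflected blocks. For each close pair of slabs, apply the construction recursively to the union of their points. For $n\ge q$, the worst-case cost satisfies

$$T(n)\le3q\,T(\lfloor4n/q\rfloor)+O(q^2n^{5/3+\eta}).$$

Take $q$ to be a constant with $3q(4/q)^{5/3}\le1/2$. Induction gives $T(n)=O(n^{5/3+\eta})$. The same recursion with exponent $2+\eta$ bounds the area. □

**Proof of Corollary 4.1:** Consider one pool. For each $q$, introduce one variable for the sum over all $j'$ in (3.2), and one for $\sum_j\psi_{jq}/\gamma_{jq}$. Constraints (3.1) and (3.2) then have $O(PN)$ nonzero coefficients.

The remaining sums $\sum_jf_{jp}(\mathbf x_{jq})/\gamma_{jq}$ in (3.3) are the entries of the product of an $N\times3P$ matrix of variables and a fixed $3P\times N$ matrix. Square matrices of order $s$ can be multiplied by a bilinear algorithm in $O(s^{2.38})$ operations (Coppersmith and Winograd, 1990). When one factor is fixed, every operation that involves variables is linear. It can be written as one equation, with one new variable and at most three nonzero coefficients.

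Cut both matrices into squares of order $s=\min\{N,P\}$. The number of nonzero coefficients for the pool is then

$$O(PN^2s^{-0.62})=O\big((PN^2)^{0.38}(N^2+PN)^{0.62}\big).$$

By Hölder's inequality and Theorem 4.1, the sum over all pools is $O(n^{0.76+0.62\cdot5/3+\eta})$. This is $O(n^{1.8})$ for small $\eta$. □

**Proof of Theorem 5.1:** We use the rectangle covering argument of Yannakakis (1991). The count is the familiar one for crossing families in convex position (compare Araujo et al., 2005).

Place $\mathbf z_1,\dots,\mathbf z_q$ in order on a parabola. Each $\mathbf z_i$ is a vertex of their convex hull. We can therefore choose two companions arbitrarily near it such that, for every $j\ne i$, the point $\mathbf z_i$ is interior to the triangle formed by $\mathbf z_j$ and these companions. Add any remaining design points arbitrarily.

For $i<j$, let $s_{ij}$ be the value at $\mathbf z_j$ of the affine interpolant of $f$ on triple $i$, minus $f(\mathbf z_j)$. This is a linear function of the fitted values. By concavity it is nonnegative on (5.1).

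Choose an affine function $\lambda$ that is positive on triples $i+1,\dots,j$ and negative on the other triples. Let $f_{ij}$ be $\min\{0,\lambda\}$ plus a linear function that makes it increasing. Then $s_{i'j'}(f_{ij})>0$ if and only if exactly one of $i',j'$ lies in $(i,j]$.

Take a system with $R$ inequalities that projects onto (5.1), and fix a solution above each $f_{ij}$. The minimum of $s_{ij}$ is zero. By linear programming duality, $s_{ij}$ equals a nonnegative combination of the $R$ slacks on the solution set. Since $s_{ij}(f_{ij})>0$, some inequality has both a positive multiplier in this combination and positive slack at the solution above $f_{ij}$. Assign $(i,j)$ to such an inequality.

If $(i,j)$ and $(i',j')$ are assigned to the same inequality, then $s_{i'j'}(f_{ij})>0$ and $s_{ij}(f_{i'j'})>0$. In particular, two distinct pairs assigned to one inequality share neither their first nor their second index.

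Let $(i,j)$ minimize $j-i$ among the pairs assigned to one inequality. Each of these pairs has an index in $(i,j]$, so there are at most $2(j-i)$ of them. The sum of $1/(j'-i')$ over them is therefore at most 2. Hence

$$2R\ \ge\ \sum_{i<j}\frac1{j-i}\ =\ \sum_{d=1}^{q-1}\frac{q-d}{d}\ \ge\ q(\ln q-1).\qquad\square$$
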